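\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}

\title{On the Exact Resolution of Perturbation-based Explanations\\ for Temporal Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Temporal Graph Neural Network (TGNN) keeps its past in the memories of some of its nodes. Vu and Thai showed that bounded perturbations of nodes and edges cannot reveal which nodes these are, and suggested removing edges at individual time steps as a remedy. How much do such finer perturbations reveal? We answer this exactly, with no bound on the features and for models that have no superfluous memory node. For $n$ nodes and $L\ge2$ layers we show the following. (i) Temporal perturbation, even of directed edges, finds the memory nodes with optimal worst-case probability $1/\binom{n}{\lfloor n/2\rfloor}$. (ii) Perturbing undirected edges layer by layer raises this only to $3^{-n/3}$. (iii) Perturbing directed edges layer by layer determines a unique minimal explanation, and polynomially many queries find it when the model is analytic and the masks are soft. (iv) Static, temporal, directed temporal, layer-wise and directed layer-wise perturbations locate the memory to within $2L$, $L$, $L-1$, $1$ and $0$ hops, and each bound is attained.
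\end{abstract}

\section{Introduction}

A TGNN runs a message-passing network at each time step and hands a temporal message from each node to the next step. A perturbation-based explainer alters features or edges and observes the prediction. It is natural to ask such an explainer where the model keeps its past.

Vu and Thai~\cite{vu} showed that this question may have no answer. Their Theorem~3 rests on two TGNNs on a three-node path. The models do the temporal aggregation at different nodes, yet they agree whenever the features are bounded by a constant $K$ and edges are removed for the whole sequence. Vu and Thai observed that removing an edge at a single time step separates this pair, and proposed such \emph{temporal perturbation} as a possible way forward. They also noted that their argument does not cover static GNNs.

A single pair of models does not tell us how large the ambiguity is, or whether finer perturbations remove it. We settle both questions for the five classes in Table~\ref{tab:summary}. Unused memory is invisible to every explainer, so we ask for success only on \emph{memory-minimal} models: those whose responses cannot be reproduced with a proper subset of their memory nodes. This makes the negative results stronger and makes positive results possible. Writing $B_n=\binom{n}{\lfloor n/2\rfloor}$, we prove:
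\begin{itemize}
\item Temporal perturbation does not suffice. There are $B_n$ memory-minimal ReLU models, with pairwise different memory sets, that agree on all real features and all sequences of directed graphs. No larger family exists (Theorem~\ref{thm:temporal}).
\item If undirected edges can be removed at single layers, the possible memory sets are the vertex covers of a graph with loops. There can be $3^{n/3}$ minimal ones and no more (Theorem~\ref{thm:layer}).
\item If single directed messages can be removed, the responses of every TGNN have a unique minimal explanation, given by explicit two-query tests (Theorem~\ref{thm:message}).
\item Each class locates the memory up to a number of hops that we determine exactly (Theorem~\ref{thm:resolution}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{What each class reveals about the memory nodes, for $L,T\ge2$ and $n\ge3$. The last column is the optimal worst-case success probability. The entry $3^{-n/3}$ is exact when $3\mid n$.}
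\label{tab:summary}
\medskip
\begin{tabular}{llcc}
\toprule
Class & One mask for each & Resolution & Success probability\\
\midrule
Node-and-Edge $\cG_a$ & edge & $2L$ & in $[1/B_n,\,1/B_{n-1}]$\\
Temporal $\cG_t$ & edge, step & $L$ & $1/B_n$\\
Directed temporal $\cG_d$ & directed edge, step & $L-1$ & $1/B_n$\\
Layer $\cG_l$ & edge, step, layer & $1$ & $3^{-n/3}$\\
Message $\cG_m$ & directed edge, step, layer & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Sects.~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Sect.~\ref{sec:framework} describes all internal structures that are compatible with given responses, and Sects.~\ref{sec:temporal} to~\ref{sec:resolution} derive the four theorems from that description. Sect.~\ref{sec:discussion} treats static GNNs and the scope of the results. The lemmas are proved in the appendix.

\section{Related Works}\label{sec:related}

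The closest work is~\cite{vu}. We take from it the question, the notion of a Transparent Model, and the strategy of exhibiting different models with equal responses. We know of no later strengthening of its Theorem~3. Non-uniqueness has since been studied for circuits inside a fixed network~\cite{meloux,chen} and for top-$k$ explanations on symmetric graphs~\cite{xu}. Identifiability of the parameters of feedforward ReLU networks is studied in~\cite{grillo}. These works do not address which nodes of a graph hold a model's memory.

The perturbations we compare have practical counterparts. GNNExplainer~\cite{ying} masks edges and features, T-GNNExplainer~\cite{xia} selects time-stamped events, and GraphMask~\cite{schlichtkrull} masks messages layer by layer. Di Mauro et al.~\cite{dimauro} observed experimentally that fidelity verdicts can change when the two directions of an edge are perturbed together.

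Our proofs borrow from two older subjects. The first is cooperative game theory. We expand responses into Harsanyi dividends~\cite{harsanyi}. In a graph-restricted game~\cite{myerson} only connected coalitions have nonzero dividends~\cite{owen}, a fact used for GNN explanation in~\cite{bui}. Muschalik et al.~\cite{muschalik} proved that the dividends of a GNN's node embedding vanish outside its receptive field. Lemma~\ref{lem:criterion} is a space-time version of these facts, together with a converse. The second subject is distributed computing. The converse uses full-information flooding~\cite{lynch}, and the backward induction behind Theorems~\ref{thm:layer} and~\ref{thm:message} is inspired by the coordinated attack problem~\cite{gray,halpern}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, and let $\vec E$ contain both directions of every edge. The graph distance is $d$, with $d(v,\emptyset)=\infty$. The prediction to be explained is made at a target node $r$, after $T$ time steps of $L\ge1$ layers each. We assume $T\ge2$, except in Proposition~\ref{prop:static}. A \emph{hitting set} of a family of sets is a subset of $V$ that meets every member.

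\medskip\noindent
\textbf{Temporal Graph Neural Networks.} A \emph{channel} is a triple $(i\to j,t,l)$ with $(i,j)\in\vec E$, $1\le t\le T$ and $1\le l\le L$. It has a mask $w_{ij}^{(t,l)}\in\Omega$. Throughout, $\Omega$ is either $\{0,1\}$ (hard masks) or $[0,1]$ (soft masks). Given features $X_i^{(t)}\in\mathbb R^F$, a TGNN $\Phi$ computes
\begin{equation}\label{eq:tgnn}
\begin{aligned}
h_i^{(t,0)}&=\mathrm{INIT}\big(c_i,X_i^{(t)},H_i^{(t-1)}\big),\qquad H_i^{(0)}=0,\\
m_{ij}^{(t,l)}&=\mathrm{MSG}_l\big(h_i^{(t,l-1)},h_j^{(t,l-1)}\big),\\
h_j^{(t,l)}&=\mathrm{UPD}_l\Big(h_j^{(t,l-1)},\ \mathrm{AGG}_l\big\{(w_{ij}^{(t,l)},m_{ij}^{(t,l)}):w_{ij}^{(t,l)}\ne0\big\}\Big),\\
H_i^{(t)}&=\mathrm{MEM}\big(h_i^{(t,L)}\big),\qquad Y=\mathrm{READOUT}\big(h_r^{(T,L)}\big).
\end{aligned}
\end{equation}
All signals are finite-dimensional real vectors, $\mathrm{AGG}_l$ acts on multisets, and the maps are otherwise arbitrary. The constant node features $c_i$ belong to the model, as they do in~\cite{vu}. For hard masks, we call $\Phi$ a \emph{ReLU model} if it aggregates messages by a coordinatewise maximum and its other maps are finite ReLU networks.

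\medskip\noindent
\textbf{The Classes of Explainers.} A class $\cG$ partitions the channels into \emph{switches}, and all channels of a switch must receive the same mask. Table~\ref{tab:summary} lists our five partitions. For instance, a switch of $\cG_t$ consists of the $2L$ channels of one edge in one step, and a switch of $\cG_m$ is a single channel. When $L=1$ we have $\cG_t=\cG_l$ and $\cG_d=\cG_m$. Every class may set the features freely.

An \emph{item} is a switch or a feature position $(i,t)$. A \emph{query} $q$ gives each item $z$ a value $q_z$. We write $\supp q$ for the set of items with nonzero value, and $q|_U$ for $q$ with all items outside $U$ set to zero. The \emph{response} of $\Phi$ is the function $f:q\mapsto Y$. An explainer is any randomized rule that receives $G,r,L,T$ and the whole function $f$. This includes every adaptive querying strategy.

\section{Unidentifiable Proof for Minimal Models}\label{sec:framework}

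We first say what the explainer should recover. We then give a criterion for an internal structure to be compatible with a response.

\subsection{The Interpretable Domain and the Transparent Model}

A \emph{wiring} is a pair $W=(P,S)$ with $P\subseteq\vec E$ and $S\subseteq V$. Wirings are ordered by componentwise inclusion. The \emph{Transparent Model} of $\Phi$ is the wiring $\cI(\Phi)=(P(\Phi),M(\Phi))$, where
\begin{itemize}
\item $(i,j)\in P(\Phi)$ if, for some features and masks, setting the mask of one channel from $i$ to $j$ to zero changes a hidden state;
\item $i\in M(\Phi)$ if, for some $t<T$, the temporal message $H_i^{(t)}$ is a nonconstant function of the features and masks.
\end{itemize}
Here the masks range over all assignments to channels, so $\cI(\Phi)$ does not depend on the class. We call $M(\Phi)$ the \emph{memory set}.

In~\cite{vu} the Transparent Model is a Dynamic Bayesian Network, and the proofs there obtain it by tracing which nodes send messages and which keep temporal messages. We record this information directly, so that it is defined for every TGNN. The set $M(\Phi)$ corresponds to the edges between time slices.

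\subsection{Minimal Models}

Fix a class and a function $f$ on its queries. A wiring $W$ is \emph{feasible} if some TGNN with response $f$ has $\cI(\Phi)\subseteq W$. A node set $S$ is feasible if $(\vec E,S)$ is. A model with response $f$ is \emph{memory-minimal} if $M(\Phi)$ is a minimal feasible set, and \emph{wiring-minimal} if $\cI(\Phi)$ is a minimal feasible wiring.

Every minimal feasible set $S$ is the memory set of a model that is minimal in both senses. Indeed, take $P$ minimal such that $W=(P,S)$ is feasible. Then $W$ is a minimal feasible wiring, so any model with response $f$ and $\cI(\Phi)\subseteq W$ has $\cI(\Phi)=W$.

We measure a class by
\[
p(\cG,G)=\sup_g\ \inf_{\Phi}\ \Pr\big[g\text{ returns }M(\Phi)\big],
\]
where $g$ ranges over explainers and $\Phi$ over memory-minimal models on $G$. If $N$ is the largest number of minimal feasible sets of any response, then
\begin{equation}\label{eq:minimax}
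p(\cG,G)=1/N.
\end{equation}
Returning a uniformly random minimal feasible set achieves $1/N$. Conversely, on $N$ models with the same response and distinct memory sets, an explainer has a single output distribution, so its $N$ success probabilities sum to at most one.

\subsection{The Unidentifiable Proof}

For a wiring $W=(P,S)$ and an item set $U$, let $D_W(U)$ be the acyclic digraph with vertices $(i,t,l)$, for $i\in V$, $1\le t\le T$ and $0\le l\le L$, and with three kinds of arcs:
\begin{itemize}
\item $(i,t,l-1)\to(i,t,l)$ for every node $i$;
\item the \emph{memory arc} $(i,t,L)\to(i,t+1,0)$ for $i\in S$ and $t<T$;
\item $(i,t,l-1)\to(j,t,l)$ for every channel $(i\to j,t,l)$ that lies in a switch of $U$ and has $(i,j)\in P$.
\end{itemize}
The output vertex is $o=(r,T,L)$. The channel $(i\to j,t,l)$ has \emph{tail} $(i,t,l-1)$ and \emph{head} $(j,t,l)$. The heads of a switch are the heads of its channels along $P$. The head of the feature $(i,t)$ is $(i,t,0)$.

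An item of $U$ is \emph{live} if one of its heads reaches $o$ in $D_W(U)$; every vertex reaches itself. Let $\lambda_W(U)$ be the set of live items. We call $U$ \emph{$W$-connected} if $\lambda_W(U)=U$. When $P=\vec E$ we write $D_S(U)$ and say \emph{$S$-connected}.

The dividend of $U$ is
\[
\Delta_Uf(q)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(q|_{U'}),
\]
and $U$ is an \emph{interaction} of $f$ if $\Delta_Uf$ is not identically zero. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(q|_Z)=\sum_{U\subseteq Z}\Delta_Uf(q)\qquad\text{for every item set }Z.
\end{equation}
The next two lemmas hold for every class and every $T\ge1$.

\begin{lemma}\label{lem:criterion}
For a function $f$ on queries and a wiring $W$, the following are equivalent (Proof in Appx.~\ref{app:criterion}):
\begin{enumerate}
\item[(a)] $W$ is feasible;
\item[(b)] $f(q)=f(q|_{\lambda_W(\supp q)})$ for every query $q$;
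\item[(c)] every interaction of $f$ is $W$-connected.
\end{enumerate}
\end{lemma}

An Unidentifiable Proof therefore only needs item sets that are connected under incomparable wirings. To turn these into tasks, let $\sigma(x)=\min\{1,\max\{0,x\}\}$, applied to the first coordinate when $x$ is a vector, and put $f_U(q)=\min_{z\in U}\sigma(q_z)$.

\begin{lemma}\label{lem:relu}
Let $U_1,\dots,U_k$ be nonempty item sets and let $f=\sum_j f_{U_j}$. The interactions of $f$ are exactly the sets $U_j$. For hard masks, each feasible $W$ admits a ReLU model $\Phi_W$ with response $f$ and $\cI(\Phi_W)\subseteq W$. These models have the same weights and differ only in the constants $c_i$ (Proof in Appx.~\ref{app:relu}).
\end{lemma}

\section{Unidentifiable Proof for Temporal Perturbation}\label{sec:temporal}

A small example shows why temporal perturbation fails. Take the path $1-2-3$ of~\cite{vu}, with $r=1$, $L=2$, scalar features and hard masks. Let $\alpha_t$ and $\beta_t$ be the masks of $\{1,2\}$ and $\{2,3\}$ at step $t$, and consider
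\[
Y=\alpha_T\max_{t\le T}\ \alpha_t\beta_t\max\{0,X_3^{(t)}\}.
\]
On the unperturbed graph this is the running-maximum task of~\cite{vu}. Nodes $1$ and $2$ can each learn the $t$-th term during step $t$. Node $1$ can keep the maximum and multiply it by $\alpha_T$. Alternatively, node $2$ can keep it and send it in the last layer. No query of $\cG_t$ separates these two models. We now make the ambiguity as large as possible.

\medskip\noindent
\textbf{The Training Task.} Let $G=K_n$. For a nonempty $C\subseteq V$, fix $c\in C$ and let $U_C$ consist of
\begin{enumerate}
\item[(1)] the feature $(c,T-1)$;
\item[(2)] the switches containing the channels $(u\to v,T-1,1)$, for distinct $u,v\in C$;
\item[(3)] the switches containing the channels $(v\to r,T,1)$, for $v\in C\setminus\{r\}$.
\end{enumerate}
The task $f_{U_C}$ reports a past feature, provided that the group $C$ was linked at that time and is now linked to $r$. For a family $\cC$ of nonempty sets, let $f_{\cC}=\sum_{C\in\cC}f_{U_C}$.

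\medskip\noindent
\textbf{The Models and their Transparent Models.} The models are supplied by Lemmas~\ref{lem:criterion} and~\ref{lem:relu}. Any member of $C$ can do the remembering, and no other node can.

\begin{lemma}\label{lem:gadget}
Suppose that the class is $\cG_t$ or $\cG_d$ with $L\ge2$; or $\cG_a$ with $L\ge2$ and $r\in C$; or $\cG_l$ with $|C|\le2$. Then $U_C$ is $S$-connected if and only if $S\cap C\neq\emptyset$ (Proof in Appx.~\ref{app:gadget}).
\end{lemma}

If every member of $\cC$ satisfies this hypothesis, Lemmas~\ref{lem:criterion} to~\ref{lem:gadget} give
\begin{equation}\label{eq:hitting}
S\text{ is feasible for }f_{\cC}\iff S\text{ is a hitting set of }\cC.
\end{equation}
In particular $V$ is feasible, so $f_\cC$ is a response.

\medskip\noindent
\textbf{Unidentifiable Proof.} An antichain is a family of sets none of which contains another. By Sperner's theorem~\cite{sperner}, an antichain of subsets of $V$ has at most $B_n$ members.

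\begin{theorem}\label{thm:temporal}
Let $L,T\ge2$, $n\ge3$ and $\cG\in\{\cG_t,\cG_d\}$.
\begin{enumerate}
\item For every nonempty antichain $\mathcal A$ of subsets of $V$, there is a response on $K_n$ whose minimal feasible sets are exactly the members of $\mathcal A$. For hard masks, each member is the memory set of a ReLU model that has this response and is both memory-minimal and wiring-minimal.
\item $p(\cG,K_n)=1/B_n$ and $p(\cG_a,K_n)\le1/B_{n-1}$. For every class and every graph on $n$ nodes, $p\ge1/B_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a set bad if it contains no member of $\mathcal A$, and let $\cC$ consist of the complements of the bad sets. These are nonempty because $V$ is not bad. A set hits $\cC$ if and only if it lies in no bad set, that is, if and only if it is not bad. Eq.~\eqref{eq:hitting} now identifies the minimal feasible sets of $f_\cC$ with $\mathcal A$. Extend each of them to a minimal feasible wiring, as in Sect.~\ref{sec:framework}, and apply Lemma~\ref{lem:relu}. This proves part 1.

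Minimal feasible sets always form an antichain, so Eq.~\eqref{eq:minimax} and Sperner's theorem give $p\ge1/B_n$. Part 1, applied to all sets of size $\lfloor n/2\rfloor$, gives equality for $\cG$ on $K_n$. For $\cG_a$, put $k=\lfloor(n-1)/2\rfloor$ and let $\cC$ consist of the sets $C'\cup\{r\}$ with $C'\subseteq V\setminus\{r\}$ and $|C'|=n-k$. Each of the $B_{n-1}$ subsets of $V\setminus\{r\}$ of size $k$ is a minimal hitting set, and Eqs.~\eqref{eq:hitting} and~\eqref{eq:minimax} apply.
\end{proof}

On $K_n$, the queries of $\cG_d$ are all feature sequences combined with all sequences of loopless directed graphs on $V$. Thus edge insertions are covered, as are all queries allowed in Theorem~3 of~\cite{vu}. Partial recovery also fails. If $n$ is even and the model is drawn uniformly from the $B_n$ models above, every explainer misclassifies each node with probability exactly $1/2$.

\section{Unidentifiable Proof for Layer Perturbation}\label{sec:layer}

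We next let the explainer change the graph between layers. The feasible sets then have a much more rigid structure.

\medskip\noindent
\textbf{The Transparent Models.} In $\cG_l$ and $\cG_m$, with $P=\vec E$, each item $z$ has a single time $(t,l)$, where $l=0$ for a feature. Its heads are the vertices $(v,t,l)$ with $v$ in a set $V(z)$, which is one node or the two ends of an edge. Given $U$, say that $v$ \emph{sends} at time $(t',l')$ if a switch of $U$ contains a channel $(v\to u,t',l')$. An item $z\in U$ of time $(t,l)$ is \emph{stranded} if $t<T$ and no node of $V(z)$ sends at a time $(t,l')$ with $l'>l$. For such an item, put
\[
C_U(z)=\{v\in V(z):\ v=r\text{ or }v\text{ sends in a step after }t\}.
\]

\begin{lemma}\label{lem:stranded}
Let the class be $\cG_l$ or $\cG_m$, and let $U$ be $V$-connected. Then $U$ is $S$-connected if and only if $S$ meets $C_U(z)$ for every stranded $z\in U$. In particular, these sets are nonempty (Proof in Appx.~\ref{app:stranded}).
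\end{lemma}

\noindent
\textbf{Unidentifiable Proof.} The only freedom left is the choice between the two ends of an edge.

\begin{theorem}\label{thm:layer}
For the class $\cG_l$, the feasible sets of any response are the hitting sets of a family of singletons and edges of $G$. On $K_n$ every such family occurs. Consequently $p(\cG_l,G)\ge3^{-n/3}$, with equality for $G=K_n$ when $3\mid n$.
\end{theorem}

\begin{proof}
The set $V$ is feasible for every response, so all interactions are $V$-connected. Lemmas~\ref{lem:criterion} and~\ref{lem:stranded} give the first claim, and Eq.~\eqref{eq:hitting} gives the second.

Let $V_0$ be the union of the singletons in the family. A minimal hitting set consists of $V_0$ and a minimal vertex cover of the graph formed on $V\setminus V_0$ by the members that avoid $V_0$. Minimal vertex covers are the complements of maximal independent sets. By the Moon--Moser theorem~\cite{moon}, a graph with at most $n$ vertices has at most $3^{n/3}$ of these. The edges of $n/3$ disjoint triangles attain the bound. Now apply Eq.~\eqref{eq:minimax}.
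\end{proof}

\section{Identifiability under Message Perturbation}\label{sec:message}

Separating the directions alone does not remove the ambiguity, and neither does separating the layers alone. Doing both does. Let $f$ be the $\cG_m$-response of any TGNN on any graph.

\medskip\noindent
\textbf{The Tests.} For $(i,j)\in\vec E$, let $q^{ij}$ be $q$ with all channels from $i$ to $j$ set to zero. For a vertex $x=(v,t,l)$ with $t<T$ and $0\le l\le L$, let $\mathrm{mute}_x(q)$ be $q$ with all channels $(v\to u,t,l')$, $l'>l$, set to zero. Let $\mathrm{cut}_x(q)$ be $\mathrm{mute}_x(q)$ with all items whose head is $x$ also set to zero. Comparing these two queries asks whether something that $v$ has just received still matters when $v$ is silenced for the rest of the step. Define
\begin{align*}
P^*&=\{(i,j):\ f(q)\ne f(q^{ij})\text{ for some }q\},\\
S^*&=\{v:\ f(\mathrm{mute}_x(q))\neq f(\mathrm{cut}_x(q))\text{ for some }q\text{ and some }x=(v,t,l),\ t<T\}.
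\end{align*}

\begin{lemma}\label{lem:tests}
A wiring is feasible for $f$ if and only if it contains $(P^*,S^*)$ (Proof in Appx.~\ref{app:tests}).
\end{lemma}

\begin{theorem}\label{thm:message}
Let $\Phi$ be a TGNN with $\cG_m$-response $f$.
\begin{enumerate}
\item We have $(P^*,S^*)\subseteq\cI(\Phi)$, with equality if $\Phi$ is wiring-minimal. If $\Phi$ is memory-minimal, then $M(\Phi)=S^*$. Hence $p(\cG_m,G)=1$ for every $G$.
\item Suppose that the masks are soft and that $f$ is real analytic on a neighborhood of the query space. Then $(P^*,S^*)$ is found with probability one from $1+2|E|+2n(L+1)(T-1)$ nonadaptive queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:tests}, since $\cI(\Phi)$ is feasible. For part 2, draw one query $q$ with independent Gaussian features and independent uniform masks, and evaluate every test at $q$. This takes the stated number of queries. The maps $q\mapsto q^{ij}$, $\mathrm{mute}_x$ and $\mathrm{cut}_x$ are linear and preserve the query space. Each tested difference is therefore continuous on that space and analytic on its interior, which is connected and dense. A real analytic function on a connected open set either vanishes identically or has a zero set of measure zero~\cite{mityagin}. There are finitely many tests, so almost surely every difference that is not identically zero is nonzero at $q$.
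\end{proof}

Part 2 applies, for example, to models that aggregate by a mask-weighted sum and are built from affine maps, products, $\tanh$ and sigmoids.

\section{The Resolution of Each Class}\label{sec:resolution}

An explainer that cannot name the memory nodes may still come close to them. Put
\[
\rho(\cG_a)=2L,\quad\rho(\cG_t)=L,\quad\rho(\cG_d)=L-1,\quad\rho(\cG_l)=1,\quad\rho(\cG_m)=0.
\]
The first lemma below says that a memory node far from some feasible set is never needed. The second supplies the extremal tasks.

\begin{lemma}\label{lem:removal}
Let $\cG$ be one of the five classes, and let $U$ be both $S_1$-connected and $S_2$-connected. If $d(a,S_2)>\rho(\cG)$, then $U$ is $(S_1\setminus\{a\})$-connected (Proof in Appx.~\ref{app:removal}).
\end{lemma}

\begin{lemma}\label{lem:paths}
Suppose $\rho(\cG)\ge1$, and let $G$ be a path with $\rho(\cG)$ edges and ends $a,b$. There are a target $r$ and an item set that is $\{a\}$-connected and $\{b\}$-connected, but not $\emptyset$-connected (Proof in Appx.~\ref{app:paths}).
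\end{lemma}

\begin{theorem}\label{thm:resolution}
Let $\cG$ be one of the five classes, and let $\Phi_1$ and $\Phi_2$ have the same response on a graph $G$. If $\Phi_1$ is memory-minimal, then every node of $M(\Phi_1)$ lies within distance $\rho(\cG)$ of $M(\Phi_2)$. For all $L\ge1$ and $T\ge2$ this bound is best possible, even if both models are memory-minimal and, for hard masks, ReLU models.
\end{theorem}

\begin{proof}
Suppose $a\in M(\Phi_1)$ and $d(a,M(\Phi_2))>\rho(\cG)$. By Lemma~\ref{lem:criterion}, each interaction is connected under both memory sets. By Lemma~\ref{lem:removal}, it is $(M(\Phi_1)\setminus\{a\})$-connected. Thus $M(\Phi_1)\setminus\{a\}$ is feasible, contradicting minimality.

For sharpness we may assume $\rho(\cG)\geq1$. Take $U$ from Lemma~\ref{lem:paths}. By Lemmas~\ref{lem:criterion} and~\ref{lem:relu}, both $\{a\}$ and $\{b\}$ are minimal feasible sets for $f_U$, and for hard masks ReLU models realize them.
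\end{proof}

So an explainer that returns any minimal feasible set names only nodes within $\rho(\cG)$ hops of a true memory node, whatever the model. If the model is memory-minimal, every true memory node is also within $\rho(\cG)$ hops of a named node.

\section{Discussion and Conclusion}\label{sec:discussion}

Temporal perturbation halves the worst-case distance between competing minimal explanations, but leaves their number exponential. For $L\ge2$, message perturbation is the only one of the five classes that identifies the memory set.

\medskip\noindent
\textbf{What about static GNNs?} Vu and Thai asked whether their Node-and-Edge result has a counterpart for GNNs. For wiring-minimal models, the edges in use are identifiable and their directions are not.

\begin{proposition}\label{prop:static}
Let $T=1$ and let the class be $\cG_a$. All wiring-minimal models with a given response use the same undirected edges. For $L\ge2$, some response on $K_n$ has at least $2^{\binom{n-1}{2}}$ minimal feasible wirings.
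\end{proposition}

\begin{proof}
There are no memory arcs, so only $P$ matters. Let $E^*$ be the set of edges whose switches occur in interactions. By Lemma~\ref{lem:criterion}, a feasible $P$ contains a direction of each edge of $E^*$, since otherwise that switch has no head. Deleting the directions of all other edges changes no $D_W(U)$ with $U$ an interaction. Hence every minimal feasible $P$ has underlying edge set $E^*$.

On $K_n$, take $f_U$ with $U$ the set of all items, so that $E^*=E$. Direct the edges at $r$ towards $r$, and orient the other edges arbitrarily. Every item then has a head at layer $0$ or $1$, and this head reaches $(r,1,2)$ and hence $o$. The wiring is feasible. It is minimal because it has only one direction of each edge.
\end{proof}

\noindent
\textbf{Why are both direction and layer needed?} Memory can move from one node to another when both can tell what has to be remembered. An undirected edge reveals its presence to both ends at once, and directed edges that persist for two layers allow an acknowledgement. When any single message can be dropped, the sender of the last message cannot know that it arrived. This is the obstacle in the coordinated attack problem~\cite{gray,halpern}, and here it works in the explainer's favor.

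\medskip\noindent
\textbf{What is the scope of the results?} The negative results are worst-case statements, and we make no claim about how often training produces such models. The examples attaining $B_n$ have a readout of size exponential in $n$, while those attaining $3^{n/3}$ have polynomial size. Minimality is judged against models of any width. Message perturbation reads no weights or activations, but it needs an interface that accepts a separate adjacency matrix at each layer. The query bound in Theorem~\ref{thm:message} assumes exact outputs. Finally, Eq.~\eqref{eq:tgnn} covers sum, mean, max and attention aggregation. It covers normalization by the sender's degree when that degree is frozen at its unperturbed value, but not in general when it is recomputed; see~\cite{dimauro} for this distinction.

\appendix
\section*{Technical Appendix}

Appendices~\ref{app:criterion} to~\ref{app:paths} prove Lemmas~\ref{lem:criterion} to~\ref{lem:paths} in order. Times $(t,l)$ are ordered lexicographically.

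\section{Proof of Lemma~\ref{lem:criterion}}\label{app:criterion}

Write $W=(P,S)$, $\lambda=\lambda_W$ and $\hat q=q|_{\lambda(\supp q)}$. The set $\lambda(U)$ is monotone in $U$. Every channel on a path to $o$ in $D_W(U)$ belongs to a live switch, so deleting items that are not live destroys no such path. Therefore
\begin{equation}\label{eq:prune}
\lambda(U)\subseteq U'\subseteq U\quad\Longrightarrow\quad\lambda(U')=\lambda(U).
\end{equation}

\noindent\textbf{(a) implies (b).} Let $\Phi$ have response $f$ and $\cI(\Phi)\subseteq W$. Run it on $q$ and on $\hat q$. In both runs, set the masks of the channels outside $P$ to zero, one at a time. By the definition of $P(\Phi)$, no hidden state changes.

Let $R$ be the set of vertices that reach $o$ in $D_W(\supp q)$. We show by induction on time that the two runs have the same state at each vertex of $R$.

Suppose $(i,t,0)\in R$. The feature $(i,t)$ is zero or live, so it is the same in both runs. If $t=1$ or $i\notin S$, then $H_i^{(t-1)}$ is constant. Otherwise $(i,t-1,L)\in R$, and $H_i^{(t-1)}$ agrees by induction.

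Suppose $(j,t,l)\in R$ with $l\ge1$. Then $(j,t,l-1)\in R$. A channel along $P$ into $(j,t,l)$ with nonzero mask under $q$ lies in a live switch. It thus has the same mask under $\hat q$, and its tail lies in $R$. Every other channel into $(j,t,l)$ has mask zero in both runs. So the arguments of $\mathrm{UPD}_l$ agree.

Since $o\in R$, the outputs agree.

\medskip\noindent\textbf{(b) implies (a).} We build a model that forwards all it knows, as far as $W$ permits. The constant $c_i$ consists of the one-hot code of $i$, the indicator vector of $\{j:(i,j)\in P\}$, and the bit $[i\in S]$. A hidden state consists of $c_i$ and a nonnegative \emph{record}, which has a slot for each feature and each channel. The value of a feature is stored as $(\mathrm{ReLU}(X),\mathrm{ReLU}(-X))$, and the value of a channel is its mask. A slot is addressed by its age $0,\dots,T-1$ relative to the current step, so the following maps do not depend on $t$.
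\begin{itemize}
\item $\mathrm{INIT}$ increases all ages in $H_i^{(t-1)}$ by one and writes the current feature of $i$ into its slot.
\item $\mathrm{MSG}_l$ returns zero if $(i,j)\notin P$. Otherwise it returns the record of $i$, with a $1$ written into the slot of the channel being used.
\item $\mathrm{AGG}_l$ multiplies, in each message, the channel slots of the current step and layer by the mask of that message. Only the slot just written is affected, since the others are still zero. It then takes the coordinatewise maximum of the messages, which is zero if there are none.
\item $\mathrm{UPD}_l$ keeps $c_j$ and takes the coordinatewise maximum of the aggregate and the record of $j$.
\item $\mathrm{MEM}$ returns the record if $i\in S$, and zero otherwise.
\end{itemize}
Channels outside $P$ have no effect, and $H_i^{(t)}=0$ for $i\notin S$. Hence $\cI(\Phi)\subseteq W$.

The record at a vertex $x$ is the maximum of the records at its in-neighbors in $D_W(\supp q)$, together with the values of the feature or the channels along $P$ whose head is $x$. By induction, it holds the value of every feature and every channel along $P$ whose head reaches $x$, and it is zero elsewhere. From the record at $o$, the readout decodes the features and gives each switch the largest value among its slots. The result is $\hat q$. The readout returns $f(\hat q)$, which equals $f(q)$.

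\medskip\noindent\textbf{(b) implies (c).} Let $z\in U\setminus\lambda(U)$. Fix $q$ and $U'\subseteq U\setminus\{z\}$, and put $Z=\supp(q|_{U'\cup\{z\}})$. By monotonicity $z\notin\lambda(Z)$, so Eq.~\eqref{eq:prune} gives $\lambda(Z\setminus\{z\})=\lambda(Z)$. By (b),
\[
f(q|_{U'\cup\{z\}})=f(q|_{\lambda(Z)})=f(q|_{U'}).
\]
The terms of $\Delta_Uf(q)$ cancel in pairs, so $U$ is not an interaction.

\medskip\noindent\textbf{(c) implies (b).} An interaction $U\subseteq\supp q$ satisfies $U=\lambda(U)\subseteq\lambda(\supp q)$. So Eq.~\eqref{eq:mobius} has the same nonzero terms for $Z=\supp q$ as for $Z=\lambda(\supp q)$. \qed

\section{Proof of Lemma~\ref{lem:relu}}\label{app:relu}

If $U\not\subseteq U'$, every term of $\Delta_{U'}f_U$ is zero. If $U'\not\subseteq U$, then $U'$ contains an item on which $f_U$ does not depend, and the terms cancel in pairs. Finally, $\Delta_Uf_U=f_U$, which is not identically zero. By linearity, $\Delta_Uf$ is a positive multiple of $f_U$ when $U$ is one of the $U_j$, and is zero otherwise.

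For hard masks, use the model of Appx.~\ref{app:criterion}, but store $\sigma(X_i^{(t)})$ as the value of a feature. This suffices because $f$ depends on the features only through these numbers. For all real inputs, every record entry now lies in $[0,1]$. Keeping or erasing an entry $y$ according to a bit $b$ is then the map $\min\{b,y\}$.

The required bits come from the constants. Let $e(i)$ be the one-hot code and $\pi(i)$ the indicator vector in $c_i$. Then
\[
[(i,j)=(k,k')]=\min\{e_k(i),e_{k'}(j)\},\qquad[(i,j)\in P]=\sum_k\min\{\pi_k(i),e_k(j)\}.
\]
Nonzero masks equal one, so the aggregation is a plain maximum. The readout is a sum of minima of maxima of slots. Thus all maps other than the aggregation are finite compositions of affine maps, maxima and minima. They are ReLU networks, since $\max\{x,y\}=x+\mathrm{ReLU}(y-x)$ and $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. The wiring enters only through the $c_i$. \qed

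\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

In each case, every channel of $U_C$ in step $T-1$ joins two nodes of $C$; for $\cG_a$ this uses $r\in C$. A path from $(c,T-1,0)$ to $o$ must therefore use the memory arc of a node of $C$. So the feature is not live if $S\cap C=\emptyset$.

Conversely, let $v\in S\cap C$. The vertex $(v,T-1,L)$ reaches $o$ through $(v,T,0)$ and $(r,T,1)$. Hence every vertex $(v,T-1,l)$ reaches $o$. The head of the feature has an arc to $(v,T-1,1)$, and each switch of type (3) has the head $(r,T,1)$, so these items are live. A switch of type (2) has a head $(u,T-1,1)$ with $u\in C$. For $\cG_l$ we may take $u=v$, because the edge of the switch is $C$ itself. For the other classes, $L\ge2$ and the switches of type (2) also contain the channels of layer $2$. So $(u,T-1,1)$ has an arc to $(v,T-1,2)$. \qed

\section{Proof of Lemma~\ref{lem:stranded}}\label{app:stranded}

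Suppose that $U$ is $S$-connected and that $z$ is stranded, with time $(t,l)$. Take a path in $D_S(U)$ from a head $(v,t,l)$ of $z$ to $o$. It cannot leave the node $v$ during step $t$, so it uses the memory arc of $v$, and $v\in S$. Afterwards it either stays at $v$ until $o$, or leaves through a channel of a later step. In both cases $v\in C_U(z)$. Taking $S=V$ shows that $C_U(z)\neq\emptyset$.

For the converse we use the following property of $\cG_l$ and $\cG_m$:
\begin{quote}
$(\ast)$ The tail of any channel of a switch $z'\in U$ has an arc to every head of $z'$.
\end{quote}
In $\cG_m$ the arc is the channel itself. In $\cG_l$ the switch has a second head, located at the sender, and the tail has an arc of the first kind to it.

Assume that $S$ meets all the sets $C_U(z)$. We show by backward induction on time that each $z\in U$ is live in $D_S(U)$. Let $z$ have time $(t,l)$. By $(\ast)$ and the induction hypothesis, it suffices that a head of $z$ reaches either $o$ or the tail of a channel of $U$ with a later time. There are three cases.
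\begin{enumerate}
\item Some $v\in V(z)$ sends at a time $(t,l')$ with $l'>l$. Then $(v,t,l)$ reaches the tail $(v,t,l'-1)$.
\item No such $v$ exists and $t=T$. A path from a head of $z$ cannot change its node, so $V$-connectedness forces $r\in V(z)$. Then $(r,T,l)$ reaches $o$.
\item The item $z$ is stranded. Take $v\in S\cap C_U(z)$. The head $(v,t,l)$ reaches all later vertices of the node $v$. These include $o$ or the tail of a later channel of $U$. \qed
\end{enumerate}

\section{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

Let $P'$ be the set of directions of channels that occur in interactions of $f$. Let $S'$ be the set of nodes $v$ such that $V(z)=\{v\}$ for a stranded item $z$ of some interaction.

A channel whose direction is outside $P$ is never live under $(P,S)$. If all channels of $U$ lie along $P$, then $D_{(P,S)}(U)=D_S(U)$. All interactions are $V$-connected, and $C_U(z)=V(z)$ for their stranded items, because $C_U(z)$ is a nonempty subset of a singleton. Lemmas~\ref{lem:criterion} and~\ref{lem:stranded} therefore show that a wiring is feasible if and only if it contains $(P',S')$. It remains to prove $(P',S')=(P^*,S^*)$.

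If $(i,j)\notin P'$, Eq.~\eqref{eq:mobius} gives $f(q)=f(q^{ij})$ for all $q$, so $(i,j)\notin P^*$. If $(i,j)\notin P^*$, then $f$ does not depend on any channel from $i$ to $j$. No interaction contains such a channel, so $(i,j)\notin P'$.

Let $v\notin S'$ and $x=(v,t,l)$ with $t<T$. Fix $q$ and put $Z=\supp\mathrm{mute}_x(q)$. In $D_{S'}(Z)$ the vertex $x$ cannot reach $o$, because $v$ has no memory arc and sends nothing in the rest of step $t$. So no item with head $x$ is live. By Eq.~\eqref{eq:prune}, the queries $\mathrm{mute}_x(q)$ and $\mathrm{cut}_x(q)$ have the same live items, and they agree on them. As $S'$ is feasible, Lemma~\ref{lem:criterion}(b) shows that $f$ takes the same value on both. Thus $v\notin S^*$.

Finally, let $v\in S'$, witnessed by an interaction $U$ and a stranded item $z\in U$ with head $x=(v,t,l)$. Since $z$ is stranded, $\mathrm{mute}_x$ fixes every query supported in $U$. If $v\notin S^*$, then for all $q$ and all $U'\subseteq U\setminus\{z\}$,
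\[
f(q|_{U'\cup\{z\}})=f\big(\mathrm{cut}_x(q|_{U'\cup\{z\}})\big)=f\big(\mathrm{cut}_x(q|_{U'})\big)=f(q|_{U'}).
\]
This gives $\Delta_Uf\equiv0$, a contradiction. Hence $v\in S^*$. \qed

\section{Proof of Lemma~\ref{lem:removal}}\label{app:removal}

\textbf{Classes $\cG_l$ and $\cG_m$.} By Lemma~\ref{lem:stranded}, each set $C_U(z)$ meets both $S_1$ and $S_2$. Its diameter is at most $\rho(\cG)$, so it does not contain $a$. Hence it meets $S_1\setminus\{a\}$, and Lemma~\ref{lem:stranded} applies again.

\medskip
For the other classes, note that a path makes at most one hop per layer. If $(v,t,l)$ reaches $o$ in $D_{S_2}(U)$, then
\begin{equation}\label{eq:speed}
d(v,S_2)\le L-l\quad\text{when }t<T,\qquad d(v,r)\le L-l\quad\text{when }t=T.
\end{equation}
Heads of switches have $l\ge1$.

\medskip\noindent\textbf{Class $\cG_t$.} Here $d(a,S_2)\geq L+1$, so each neighbor of $a$ has distance at least $L$ from $S_2$. By Eq.~\eqref{eq:speed}, in the steps before $T$ the set $U$ contains no feature of $a$ and no switch of an edge at $a$. No path in $D_{S_1}(U)$ that starts at the head of an item can then visit $a$ before step $T$. So no such path uses a memory arc of $a$.

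\medskip\noindent\textbf{Class $\cG_d$.} Here $d(a,S_2)\ge L$. By Eq.~\eqref{eq:speed}, $U$ contains no switch directed into $a$ in a step before $T$. As in the previous case, all items remain live without the memory arcs of $a$, except possibly the features $(a,t)$ with $t<T$.

Consider such a feature in $U$. Since $a\notin S_2$, its path to $o$ in $D_{S_2}(U)$ leaves $a$ during step $t$. So $U$ contains the switch of some direction $a\to u$ in step $t$. That switch is live under $S_1\setminus\{a\}$, through some head $(u,t,l)$. It contains the channel of layer $1$, so $(a,t,0)$ reaches $(u,t,1)$ and then $(u,t,l)$. The feature is therefore live as well.

\medskip\noindent\textbf{Class $\cG_a$.} Here $d(a,S_2)>2L$. Suppose first that $d(a,r)\le L$. Then $d(r,S_2)>L$. By Eq.~\eqref{eq:speed}, no vertex $(s,T,0)$ with $s\in S_2$ reaches $o$. So all paths to $o$ in $D_{S_2}(U)$ lie within step $T$. Thus $U$ is $\emptyset$-connected, and hence $(S_1\setminus\{a\})$-connected.

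Suppose instead that $d(a,r)>L$. By Eq.~\eqref{eq:speed}, $U$ contains no feature of $a$ and no switch of an edge at $a$. No path from the head of an item visits $a$, so its memory arcs are not needed. \qed

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

In every case $U$ contains the feature $(r,T-1)$, so it is not $\emptyset$-connected. Let $s$ be either end of the path. We check that $U$ is $\{s\}$-connected.

\medskip\noindent\textbf{Class $\cG_a$.} The path has $2L$ edges. Let $r$ be its midpoint, and add all switches to $U$. Each edge has an end $u$ with $d(u,r)\le L-1$, and the head $(u,T,1)$ reaches $o$. The feature travels from $r$ to $s$ in the $L$ layers of step $T-1$, crosses the memory arc of $s$, and returns in step $T$.

\medskip\noindent\textbf{Classes $\cG_t$ and $\cG_d$.} The path has $L$ or $L-1$ edges, respectively. Let $r=a$, and add all switches of steps $T-1$ and $T$ to $U$. For either end of the path, each switch has a layer-$1$ head within distance $L-1$ of that end. For $\cG_t$ take the nearer end of its edge, and for $\cG_d$ every node qualifies. Hence the switches of step $T$ are live. The switches of step $T-1$ and the feature each have a head that reaches $(s,T-1,L)$. This vertex reaches $o$ through the memory arc of $s$, since $d(s,r)\le L$.

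\medskip\noindent\textbf{Class $\cG_l$.} The path is $K_2$. Let $r=a$ and take $U=U_{\{a,b\}}$ with $c=a$. Lemma~\ref{lem:gadget} gives the claim. \qed

\end{document}
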